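# Stochastic Variance-Reduced PCA with Optimal Round Complexity for Every Mini-Batch Size

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many mini-batch rounds are needed to compute the leading eigenvector of an average of $n$ symmetric matrices. We give a variance-reduced algorithm that converges from a random start and needs no estimate of the top eigenvalue beyond its scale. Its round complexity improves polynomially on that of VR HB Power (Kim and Klabjan, 2020) and, for large batches, on that of accelerated shift-and-invert methods. The algorithm uses a power iteration with a random imaginary step size, which tolerates noise of constant relative size. We also prove a lower bound for all adaptive randomized algorithms. In high dimension the two bounds agree up to an absolute constant, for every batch size and including all logarithmic factors.

## 1 Introduction

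The basic task in principal component analysis (PCA) is to find a direction of largest variance:

$$\text{maximize } w^TCw \quad\text{subject to } \|w\|=1,\qquad C=\frac1n\sum_{i=1}^nA_i\in\mathbb R^{d\times d}. \tag{1}$$

The symmetric component $A_i$ may be $a_ia_i^T$ for a data vector $a_i$, or the covariance matrix of a block of data. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $C$ and let $u_1$ be a leading unit eigenvector. We assume $d\ge2$ and, for known $\sigma>0$ and $\Delta\in(0,1]$,

$$0\preceq C\preceq I,\qquad \frac1n\sum_{i=1}^n(A_i-C)^2\preceq\sigma^2I,\qquad \lambda_1-\lambda_2\ge\Delta. \tag{2}$$

In one *round* with batch size $b\in\{1,\dots,n\}$, an algorithm chooses at most $b$ pairs $(i,x)$ and receives the products $A_ix$. It must output a unit vector $w$ with $1-(u_1^Tw)^2\le\epsilon$.

The Lanczos method needs $O(\Delta^{-1/2}\log(d/\epsilon))$ passes over the data (Kuczyński and Woźniakowski, 1992). Shamir (2015) used variance reduction to separate the dependence on $n$ from that on $\Delta$, and Xu et al. (2018) added momentum. Kim and Klabjan (2020) gave VR HB Power, which works with any batch size. Their Theorem 3.8 spends on the order of $n+\Delta^{-2}$ products per epoch at constant variance, and its parameters depend on $\lambda_1$ and $\lambda_2$. It bounds a ratio of two expectations. Such a ratio does not by itself control the error of a run, because its denominator may be carried by rare events.

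Shift-and-invert methods (Garber and Hazan, 2015; Garber et al., 2016) reduce (1) to linear systems. With acceleration they replace $\Delta^{-2}$ by $n^{3/4}\Delta^{-1/2}$, at the price of further logarithmic factors. The Katyusha X solver (Allen-Zhu, 2018) supports mini-batches, but its linear speed-up stops at $b\approx\sqrt n$. In other access models, Gupta and Sidford (2018) sample matrix entries, and Gu et al. (2026) obtain nearly optimal streaming rates under a variance bound. For a single matrix, Simchowitz et al. (2018) show that $\Omega(\Delta^{-1/2}\log d)$ products are necessary.

To state our result, define

$$W(\gamma)=\min\Big\{\frac{\sigma^2}{\gamma^2},\ \frac{n^{3/4}\sigma^{1/2}}{\sqrt\gamma},\ \frac n{\sqrt\gamma}\Big\},\qquad R(\gamma)=\frac1{\sqrt\gamma}+\frac{W(\gamma)}b,\qquad \Lambda=\log\Big(2+\frac{n\Delta^2}{\sigma^2}\Big).$$

We prove that in high dimension the optimal number of rounds is, up to an absolute constant,

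$$R(\Delta)\log\frac d\epsilon+\frac nb\cdot\frac{\log(1/\epsilon)}{\Lambda}. \tag{3}$$

The upper bound holds in every dimension if one extra pass, $n/b$, is added to (3).

**Table 1:** Orders of round complexity for $\lambda_1=\Theta(1)$ and a random start. The guarantee for VR HB Power is a ratio of expectations and uses $\bar\sigma^2=\frac1n\sum_i\|A_i-C\|^2$. The others hold with constant probability. For Katyusha X we put $\sigma^2$ in place of its larger smoothness parameter.

| Method | Rounds | Reference |
|---|---|---|
| Lanczos | $\frac n{b\sqrt\Delta}\log\frac d\epsilon$ | Kuczyński and Woźniakowski (1992) |
| VR HB Power | $\big(\frac nb+\frac1{\sqrt\Delta}+\frac{\bar\sigma^2}{b\Delta^2}\big)\log\frac d\epsilon$ | Kim and Klabjan (2020) |
| Shift-and-invert with Katyusha X | $\big(\frac nb+\sqrt{\frac n{b\Delta}}+\frac{n^{3/4}\sigma^{1/2}}{b\sqrt\Delta}\big)\operatorname{polylog}\frac d{\epsilon\Delta}$ | Garber et al. (2016); Allen-Zhu (2018) |
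| **VR Imaginary Power** | (3) $+\ n/b$ | Theorem 3.6 |
| **Lower bound** | (3) | Theorem 3.8 |

For example, take $\sigma=1$, $n=1/\Delta$ and $b=n^{3/4}$. Ignoring logarithms, the first three rows give $\Delta^{-3/4}$, at least $\Delta^{-5/4}$, and $\Delta^{-5/8}$. Our algorithm takes $O(\Delta^{-1/2}\log(d/\epsilon))$ rounds.

The contributions are as follows.

1. We give a globally convergent algorithm that attains (3) and whose guarantee holds for the returned vector with any prescribed probability.
2. We show that a power iteration with a random imaginary step needs only $O(\log d)$ steps, even when every multiplication has constant relative noise. As a result, each linear system is solved only to constant accuracy.
3. We prove that every term of (3) is necessary, with no restriction on the algorithm's queries, memory or computation.

Section 2 describes the algorithms and Section 3 states their guarantees and the lower bound. Section 4 discusses runtime and scope. Proofs are in Appendix A.

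## 2 Stochastic Variance-Reduced Algorithms for PCA

For $m<n$, let $\hat C_m$ be the average of $m$ components drawn independently and uniformly. For $m\ge n$, let $\hat C_m=C$. Every use of $\hat C_m$ takes a fresh sample. Multiplying by it costs at most $1+\min\{m,n\}/b$ rounds, and

$$E[\hat C_m]=C,\qquad E\|(\hat C_m-C)x\|^2\le\sigma^2\|x\|^2/m. \tag{4}$$

### 2.1 Nested Momentum Solver

We first solve $Hx=f$, where $H=\mu I-C\succeq\gamma I$. Given $0<a\le L$, an accuracy $q\in(0,1)$ and a gradient routine $G$, put $\theta=\frac12\sqrt{a/L}$. Starting from $x_0=z_0=0$, run the recursion of Nesterov (2004),

$$y_t=\frac{x_t+\theta z_t}{1+\theta},\quad g_t=G(y_t),\quad x_{t+1}=y_t-\frac{g_t}{2L},\quad z_{t+1}=(1-\theta)z_t+\theta y_t-\frac\theta ag_t, \tag{5}$$

and return $x_T$ for $T=\lceil(2/\theta)\log(4/q^2)\rceil$. With $\tau=\sigma/\sqrt n$, we use two versions.

- **Basic**$(H,\gamma,q)$ takes $a=\gamma$, $L=4$ and $G(y)=\mu y-\hat C_my-f$, where $m=\lceil\sigma^2/(q^2\theta\gamma)\rceil$.
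- **Nested**$(H,\gamma,q)$ takes $a=\gamma/(4\tau)$ and $L=2$. To evaluate $G(y)$, it computes $Hy-f$ exactly and applies a fresh run of Basic$(H+\tau I,\tau,1/2)$ to that vector.

Fix $q_0=10^{-5}$. Let $S(H,\gamma)$ denote Nested$(H,\gamma,q_0)$ if $\gamma<\tau<1$, and Basic$(H,\gamma,q_0)$ otherwise. Once the samples are fixed, the output is linear in $f$, so we regard $S(H,\gamma)$ as a random matrix. It acts on a complex vector through two real runs with the same samples.

Momentum in both loops was used for convex components by Murata and Suzuki (2017). Treating an entire epoch as one gradient step follows Allen-Zhu (2018).

### 2.2 Imaginary Power

A random start has overlap about $d^{-1/2}$ with $u_1$. Analyses of the noisy power method therefore ask for noise of that order along $u_1$ (Hardt and Price, 2014). Algorithm 1 avoids this requirement. We write $\mathrm i=\sqrt{-1}$.

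> **Algorithm 1** Imaginary Power$(\mu,\gamma)$
>
> 1. Let $T=\lceil(2+\log d)/q_0\rceil$. Let $B_1,\dots,B_T,B'$ be independent copies of $\gamma S(\mu I-C,\gamma)$.
> 2. Draw $\eta$ uniformly from $[1,2]$ and $g\sim N(0,I)$. Set $x_0=g/\|g\|$.
> 3. For $t=1,\dots,T$, let $x_t$ be $(I+\mathrm i\eta B_t)x_{t-1}$ scaled to unit norm.
> 4. Draw $t$ uniformly from $\{0,\dots,T-1\}$. Choose $\operatorname{Re}x_t$ with probability $\|\operatorname{Re}x_t\|^2$, and $\operatorname{Im}x_t$ otherwise. Scale the chosen vector to a unit vector $x$.
> 5. Return $v=B'x$.

The norm of $v$ estimates $\gamma/(\mu-\lambda_1)$. This lets us move the shift toward $\lambda_1$, in the manner of Garber and Hazan (2015).

> **Algorithm 2** Warm Start$(\gamma)$
>
> 1. Set $J=\lceil\log_2(45/\gamma)\rceil$, $\gamma_j=2^{-j}$ and $\mu_0=2$.
> 2. For $j=0,\dots,J-1$, run Imaginary Power$(\mu_j,\gamma_j)$ independently $2(J-j)+5$ times. Let $\hat\beta_j$ be the median norm of the outputs, and set $\mu_{j+1}=\mu_j-\gamma_j/\hat\beta_j+\gamma_j$.
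> 3. Return the normalized output of Imaginary Power$(\mu_J,\gamma_J)$.

### 2.3 VR Imaginary Power

The full algorithm refines a warm start in epochs. Each epoch uses the exact product at an anchor $w$ and samples only on $w^\perp$, as Kim and Klabjan (2020) do. The inner loop solves a correction equation of Jacobi–Davidson type (Sleijpen and van der Vorst, 1996).

> **Algorithm 3** VR Imaginary Power$(\epsilon,\delta)$
>
> **Parameters:** $\ell=5+\big\lfloor\min\{\frac13\log_2(1+n\Delta^2/\sigma^2),\ \log_2\frac1{\epsilon\delta}\}\big\rfloor$ and $m=\lceil4^{\ell+2}\sigma^2/\Delta^2\rceil$.
>
> 1. Run Warm Start$(\Delta/100)$ independently $\lceil\log(2/\delta)\rceil$ times. Let $w$ be the output with the largest $w^TCw$.
> 2. Repeat the following epoch $\lceil\ell^{-1}\log_2\frac1{\epsilon\delta}\rceil$ times.
>    - Set $\rho=w^TCw$, $P=I-ww^T$, $r=PCw$ and $h_0=0$. Let $K=\rho I-PCP$, acting on $w^\perp$.
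>    - For $j=0,\dots,\ell-1$, let $c_j$ be the point of $[0,\Delta/100]$ nearest to $r^Th_j$. With a fresh copy $S_j$ of $S(K,\Delta/2)$, set
>      $$h_{j+1}=h_j+S_j\big(r+P\hat C_mh_j-(\rho+c_j)h_j\big).$$
>    - Replace $w$ by $(w+h_\ell)/\|w+h_\ell\|$ if this increases $w^TCw$.
> 3. Return $w$.

On $w^\perp$ the solver uses $P\hat C_mP$, which satisfies (4) with mean $PCP$. If a division by zero occurs in Algorithm 2, it returns an arbitrary unit vector. All bounds on rounds below hold on every run.

## 3 Convergence Analyses

### 3.1 Notation

Norms are Euclidean for vectors and spectral for matrices, and $\|x\|_H^2=x^THx$. We write $P_V$ for the orthogonal projection onto a subspace $V$, and $P_V^\perp=I-P_V$. The error of a nonzero vector is

$$e(x)=\lambda_1-x^TCx/\|x\|^2.$$

A unit vector satisfies $1-(u_1^Tw)^2\le e(w)/\Delta$. The definition of $R$ gives

$$c^{-1/2}R(\gamma)\le R(c\gamma)\le c^{-2}R(\gamma)\qquad(0<c\le1). \tag{6}$$

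Constants in the upper bounds are absolute.

### 3.2 Nested Momentum Solver

**Lemma 3.1.** *Let $0<\gamma\le1$ and $\gamma I\preceq H\preceq3I$. Applying $S=S(H,\gamma)$ takes $O(R(\gamma))$ rounds. The matrix $S$ takes finitely many values, $E[S]$ is symmetric, and for every $f$,*

$$E\|(S-H^{-1})f\|_H^2\le q_0^2\|f\|_{H^{-1}}^2.$$

The symmetry of the mean is what the next lemma relies on.

### 3.3 Imaginary Power

**Lemma 3.2.** *Let $B_1,\dots,B_T$ be independent, identically distributed real matrices taking finitely many values. Suppose that their mean $B$ is symmetric, that $E\|(B_1-B)x\|^2\le q^2\|x\|^2$ for all $x$, and that $\|B\|^2+q^2\le4$. Then steps 2–4 of Algorithm 1 produce a unit vector $x$ with*

$$E\|Bx\|^2\ge\|B\|^2-63q-\frac{5(2+\log d)}T.$$

The noise level $q$ need not shrink with $d$ or $T$, and no eigen-gap is assumed. The closest earlier argument is due to Buzaglo et al. (2026). They analyze Oja's method with a random real step by extending to complex steps, for matrices bounded between $0$ and $I$. Averages over complex parameters also underlie the trace inequalities of Sutter et al. (2017). Here the step itself is imaginary, and the individual matrices are nonsymmetric and controlled only in second moment.

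**Lemma 3.3.** *Suppose $\gamma\le1$, $\mu\le3$ and $\gamma\le\mu-\lambda_1\le3\gamma$. Algorithm 1 takes $O(R(\gamma)\log d)$ rounds, and with probability at least $9/10$,*

$$\Big|\|v\|-\frac\gamma{\mu-\lambda_1}\Big|\le\frac1{30}\qquad\text{and}\qquad e(v)\le45\gamma.$$

The costs at successive scales grow geometrically, so the search for the shift adds only a constant factor.

**Theorem 3.4.** *Assume only the first two conditions of (2). For $\gamma\in(0,1]$, Algorithm 2 takes $O(R(\gamma)\log d)$ rounds and returns $w$ with $e(w)\le\gamma$ with probability at least $4/5$.*

### 3.4 VR Imaginary Power

**Lemma 3.5.** *An epoch of Algorithm 3 takes $O(\ell R(\Delta)+n/b)$ rounds. If it starts from $w$ with $e(w)\le\Delta/100$ and ends at $w^+$, then $e(w^+)\le e(w)$ and $E[e(w^+)]\le2^{-\ell}e(w)$.*

When $n\Delta^2/\sigma^2$ is large, a constant number of passes thus reduces the error by a power of this ratio. Hannah et al. (2018) found a similar effect for convex finite sums. The main upper bound follows.

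**Theorem 3.6.** *Assume (2) and let $\epsilon,\delta\in(0,1/2]$. For every batch size $b$, Algorithm 3 returns $w$ with $1-(u_1^Tw)^2\le\epsilon$ with probability at least $1-\delta$. The number of rounds is*

$$O\left(R(\Delta)\Big(\log d\,\log\frac1\delta+\log\frac1\epsilon\Big)+\frac nb\Big(\log\frac1\delta+\frac{\log(1/\epsilon)}\Lambda\Big)\right).$$

### 3.5 Lower Bound

The hard instances are spiked covariance models split into blocks. Fix $\Delta\le1/16$, an integer $N\ge1$ and $\varphi\in(0,1/16]$. Define $\alpha>0$, $\omega$ and $\kappa$ by

$$\frac{\sqrt\varphi\,\alpha^2}{1+\alpha}=4\Delta,\qquad\omega=(1+\alpha)\sqrt\varphi,\qquad\kappa=1+2\alpha(2+\alpha)>(1+\alpha)^2.$$

Let $u$ be uniform on the unit sphere and let $k=\lceil d/(N\varphi)\rceil$. Given $u$, let $X_1,\dots,X_N\in\mathbb R^{d\times k}$ have independent $N(0,I+\omega uu^T)$ columns, and set

$$A_i=\frac{X_iX_i^T}{3k},\qquad C=\frac1N\sum_{i=1}^NA_i. \tag{7}$$

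**Lemma 3.7.** *Let a deterministic algorithm make $T\le\sqrt d$ adaptive queries to (7). Let $V_{i,t}$ be the span of the vectors sent to $A_i$ among the first $t$ queries. Let $U_t$ be a subspace of dimension at most $\sqrt d$ determined by the first $t$ answers. With probability $1-o(1)$ as $d\to\infty$, for all $0\le t\le T$,*

$$\|P_{U_t}u\|^2\le\frac\kappa N\sum_{i=1}^N\|P_{V_{i,t}}u\|^2+O(d^{-1/2}), \tag{8}$$

$$\|P_{U_t}^\perp u_1\|^2\ge\frac1{\kappa N}\sum_{i=1}^N\|P_{V_{i,t}}^\perp u_1\|^2. \tag{9}$$

*The $o(\cdot)$ and $O(\cdot)$ terms depend on $N,\varphi,\Delta$ but not on the algorithm.*

Inequality (8) limits how fast the spike can be found, and (9) limits how fast the error can then fall. Tracking the overlap with a planted vector follows Simchowitz et al. (2018). Conditioning a Wishart matrix on adaptive queries follows Braverman et al. (2020). The averages over components are what produce the dependence on $n$.

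**Theorem 3.8.** *There is an absolute constant $c>0$ with the following property. For all $n\ge1$, $\sigma>0$ and $\Delta\in(0,1/16]$, there is $d_0$ such that, whenever $d\ge d_0$, $1\le b\le n$ and $\exp(-d^{1/3})\le\epsilon\le1/2$, any randomized algorithm that attains error $\epsilon$ with probability at least $2/3$ on every instance of (2) needs at least*

$$c\left(R(\Delta)\log\frac d\epsilon+\frac nb\cdot\frac{\log(1/\epsilon)}\Lambda\right)$$

*rounds in the worst case. This remains true if all $A_i$ are positive semidefinite.*

For large $d$ we have $n\le W(\Delta)\log d$. Hence Theorem 3.6 with $\delta=1/3$ matches Theorem 3.8.

## 4 Practical Considerations

The upper bounds use the sampling distribution only through (4) and its finite support. For $A_i=a_ia_i^T$, one may draw $i$ with probability $p_i\propto\|a_i\|^2$ and use $A_i/(np_i)$. Then $E\|A_ix/(np_i)\|^2=(\operatorname{tr}C)\,x^TCx$, so (4) holds with $\sigma^2=\operatorname{tr}C$.

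The scaling in (2) needs only a constant-factor estimate of $\lambda_1$, which $O(\log d)$ power iterations supply (Kuczyński and Woźniakowski, 1992). Let $\mathrm{sr}=\operatorname{tr}C/\lambda_1$, and let $\Delta$ be a known lower bound on the relative gap. Theorem 3.6 with $b=1$ and constant $\delta$ gives the runtime

$$O\Big(d\Big(n+\frac{n^{3/4}\,\mathrm{sr}^{1/4}}{\sqrt\Delta}\Big)\log\frac d\epsilon\Big).$$

For dense data, Theorem 17 of Garber et al. (2016) has the factor $\log\frac d\Delta\log\frac1\epsilon+\log^3\frac d\Delta$ in place of $\log\frac d\epsilon$.

The lower bound concerns access through component products, and its components have high rank. It does not bound the arithmetic cost for rank-one components, which $n$ products reveal completely. Our constants are large and have not been optimized, and we report no experiments.

## 5 Conclusion

In high dimension, the round complexity of finite-sum PCA is (3) for every batch size. A random imaginary step removes the need for accurate inner solves, and the spiked covariance model shows that no algorithm can do better. Two questions remain: whether $\log d\,\log(1/\delta)$ can be replaced by $\log(d/\delta)$, and what the corresponding bound is for several principal components.

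## References

Allen-Zhu, Z. (2018). Katyusha X: Practical momentum method for stochastic sum-of-nonconvex optimization. arXiv:1802.03866.

Baik, J. and Silverstein, J. W. (2006). Eigenvalues of large sample covariance matrices of spiked population models. *Journal of Multivariate Analysis*, 97.

Braverman, M., Hazan, E., Simchowitz, M., and Woodworth, B. (2020). The gradient complexity of linear regression. *COLT*.

Buzaglo, G., Garber, D., Hazan, E., and Shamir, O. (2026). Nearly optimal online PCA with linear memory. arXiv:2612.21107.

Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, vol. 1.

Garber, D. and Hazan, E. (2015). Fast and simple PCA via convex optimization. arXiv:1509.05647.

Garber, D., Hazan, E., Jin, C., Kakade, S. M., Musco, C., Netrapalli, P., and Sidford, A. (2016). Faster eigenvector computation via shift-and-invert preconditioning. arXiv:1605.08754.

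Gu, A., Kumar, S., Tian, K., and Yang, C. (2026). Gap-free streaming PCA beyond rank-one updates. arXiv:2609.26508.

Gupta, N. and Sidford, A. (2018). Exploiting numerical sparsity for efficient learning. *NeurIPS*.

Hannah, R., Liu, Y., O'Connor, D., and Yin, W. (2018). Breaking the span assumption yields fast finite-sum minimization. *NeurIPS*.

Hardt, M. and Price, E. (2014). The noisy power method: A meta algorithm with applications. *NeurIPS*.

Kim, C. and Klabjan, D. (2020). Stochastic variance-reduced algorithms for PCA with arbitrary mini-batch sizes. *AISTATS*.

Kuczyński, J. and Woźniakowski, H. (1992). Estimating the largest eigenvalue by the power and Lanczos algorithms with a random start. *SIAM Journal on Matrix Analysis and Applications*, 13.

Marchenko, V. A. and Pastur, L. A. (1967). Distribution of eigenvalues for some sets of random matrices. *Matematicheskii Sbornik*, 72.

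Murata, T. and Suzuki, T. (2017). Doubly accelerated stochastic variance reduced dual averaging method for regularized empirical risk minimization. *NeurIPS*.

Nesterov, Y. (2004). *Introductory Lectures on Convex Optimization*. Kluwer.

Paul, D. (2007). Asymptotics of sample eigenstructure for a large dimensional spiked covariance model. *Statistica Sinica*, 17.

Shamir, O. (2015). A stochastic PCA and SVD algorithm with an exponential convergence rate. *ICML*.

Simchowitz, M., El Alaoui, A., and Recht, B. (2018). Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. *STOC*.

Sleijpen, G. L. G. and van der Vorst, H. A. (1996). A Jacobi–Davidson iteration method for linear eigenvalue problems. *SIAM Journal on Matrix Analysis and Applications*, 17.

Sutter, D., Berta, M., and Tomamichel, M. (2017). Multivariate trace inequalities. *Communications in Mathematical Physics*, 352.

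Vaswani, S., Bach, F., and Schmidt, M. (2019). Fast and faster convergence of SGD for over-parameterized models and an accelerated perceptron. *AISTATS*.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Xu, P., He, B., De Sa, C., Mitliagkas, I., and Ré, C. (2018). Accelerated stochastic power iteration. *AISTATS*.

## A Supplementary Material

### A.1 Main Results

#### A.1.1 Nested Momentum Solver

**Proof of Lemma 3.1.** There are finitely many sample sequences. Since the samples in each step are independent of the past, the expected iterates obey (5) with $G$ replaced by its mean. The mean of Basic is therefore a polynomial in $H$, and it follows that the mean of Nested is one too. Put $x^*=H^{-1}f$ and $F=\|x^*\|_H^2=\|f\|_{H^{-1}}^2$.

*Basic.* Here we allow $\gamma I\preceq H\preceq4I$. Apply Lemma A.1 with $M=I$. Both $x_t$ and $z_t$ lie within squared distance $2\Phi_t/\gamma$ of $x^*$, and so does their convex combination $y_t$. Thus $\|y_t\|^2\le(4\Phi_t+2F)/\gamma$. By (4) and the choice of $m$,

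$$E\Phi_{t+1}\le(1-\theta)E\Phi_t+\frac{\sigma^2}{4m\gamma}\Big(E\Phi_t+\frac F2\Big)\le\Big(1-\frac\theta2\Big)E\Phi_t+\frac{q^2\theta F}8.$$

Hence $E\Phi_T\le\exp(-\theta T/2)F+q^2F/4\le q^2F/2$, and $E\|x_T-x^*\|_H^2\le q^2F$. For constant $q$ we have $T=O(\gamma^{-1/2})$, so the number of rounds is

$$O\big(\gamma^{-1/2}+b^{-1}\min\{\sigma^2/\gamma^2,\ n/\sqrt\gamma\}\big). \tag{10}$$

*Nested.* Let $H_\tau=H+\tau I$, let $S_0$ be the inner solver, and let $\bar S=E[S_0]$. The bound for Basic with $q=1/2$ and Jensen's inequality give $\|H_\tau^{1/2}\bar SH_\tau^{1/2}-I\|\le1/2$. So $M=\bar S^{-1}$ satisfies $\frac23H_\tau\preceq M\preceq2H_\tau$. Since $\gamma<\tau$,

$$\frac\gamma{4\tau}M\preceq\frac\gamma{\gamma+\tau}H_\tau\preceq H\preceq2M.$$

For every vector $r$,

$$E\|(S_0-\bar S)r\|_M^2\le2E\|(S_0-H_\tau^{-1})r\|_{H_\tau}^2\le\tfrac12r^TH_\tau^{-1}r\le r^T\bar Sr=\|\bar Sr\|_M^2.$$

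Lemma A.1 with this $M$ gives $E\Phi_{t+1}\le(1-\theta)E\Phi_t$, which proves the accuracy claim.

There are $O(\sqrt{\tau/\gamma})$ outer steps. By (10) and $\sigma^2/\tau^2=n$, each takes $O(\tau^{-1/2}+n/b)$ rounds. The total is $O(\gamma^{-1/2}+(n/b)\sqrt{\tau/\gamma})$.

Finally, $W(\gamma)=n\min\{(\tau/\gamma)^2,(\tau/\gamma)^{1/2},\gamma^{-1/2}\}$. The middle entry attains the minimum when $\gamma<\tau<1$, and one of the other two does otherwise. In both cases the cost is $O(R(\gamma))$. □

#### A.1.2 Imaginary Power

**Proof of Lemma 3.2.** Put $\beta=\|B\|$ and $\tilde\beta=\sqrt{\beta^2+q^2}$. Since $B$ is symmetric and $B_t-B$ is real and centered, every complex unit vector $x$ and real $\eta$ satisfy

$$E\|(I+\mathrm i\eta B_t)x\|^2\le1+\eta^2(\|Bx\|^2+q^2)\le1+\eta^2\tilde\beta^2. \tag{11}$$

Let $u$ be a real unit eigenvector with $|u^TBu|=\beta$, and define

$$F(z)=(I+zB_T)\cdots(I+zB_1),\qquad\chi(z)=u^TF(z)u.$$

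The polynomial $\chi$ has real coefficients and $\chi(0)=1$. Write $\chi(z)=\prod_j(1+a_jz)$. Then

$$|\chi(\mathrm i\eta)|^2=\prod_j|1+a_j^2\eta^2|,\qquad\sum_ja_j=\chi'(0)=\sum_tu^TB_tu.$$

Expectations over the $B_t$ are finite sums, so Lemma A.2 gives

$$\int_0^\infty\frac{E\log|\chi(\mathrm i\eta)|^2}{\eta^2}\,d\eta=\pi E\sum_j|\operatorname{Re}a_j|\ge\pi|E\chi'(0)|=\pi T\beta. \tag{12}$$

Define $D(\eta)=T\log(1+\eta^2\tilde\beta^2)-E\log|\chi(\mathrm i\eta)|^2$. Iterating (11) and applying Jensen's inequality shows that $D(\eta)\ge0$. By (12) and Lemma A.2,

$$\int_1^2D(\eta)\,d\eta\le4\int_0^\infty\frac{D(\eta)}{\eta^2}\,d\eta\le4\pi T(\tilde\beta-\beta)\le4\pi Tq. \tag{13}$$

From now on, expectations also include $\eta$ and $g$. Each $\det(I+\mathrm i\eta B_t)$ is a nonzero polynomial in $\eta$. Hence the iterates are defined almost surely and the logarithms below are integrable.

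Given $\eta$, the $B_t$ and the part of $g$ orthogonal to $u$, we have $u^TF(\mathrm i\eta)g=\chi(\mathrm i\eta)(g_1+c)$, where $g_1\sim N(0,1)$ and $c\in\mathbb C$ is fixed. Since $\Pr(|g_1+c|\le s)\le s$, we get $E\log|g_1+c|^2\ge-2$. Also $E\log\|g\|^2\le\log d$. With (13), this yields

$$E\log\|F(\mathrm i\eta)x_0\|^2\ge T\,E\log(1+\eta^2\tilde\beta^2)-4\pi Tq-2-\log d. \tag{14}$$

The left side equals $\sum_tE\log\|(I+\mathrm i\eta B_t)x_{t-1}\|^2$. By conditional Jensen and (11), its $t$-th term is at most

$$E\log\big(1+\eta^2(\|Bx_{t-1}\|^2+q^2)\big)\le E\log(1+\eta^2\tilde\beta^2)-\tfrac15E\big[\beta^2-\|Bx_{t-1}\|^2\big].$$

The last step uses concavity of the logarithm and $\eta^2/(1+\eta^2\tilde\beta^2)\ge1/5$. Summing and comparing with (14),

$$\frac1T\sum_{t=0}^{T-1}E\big[\beta^2-\|Bx_t\|^2\big]\le20\pi q+\frac{5(2+\log d)}T.$$

Given $x_t$, the choice in step 4 has $E\|Bx\|^2=\|B\operatorname{Re}x_t\|^2+\|B\operatorname{Im}x_t\|^2=\|Bx_t\|^2$. Since $20\pi<63$, the claim follows. □

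**Proof of Lemma 3.3.** The cost follows from Lemma 3.1. Let $H=\mu I-C$ and $\beta_*=\|\gamma H^{-1}\|=\gamma/(\mu-\lambda_1)\in[1/3,1]$. Since $H\succeq\gamma I$, Lemma 3.1 gives

$$E\|(B_1-\gamma H^{-1})x\|^2\le q_0^2\|x\|^2.$$

So the symmetric mean $B$ satisfies $\|B-\gamma H^{-1}\|\le q_0$, and Lemma 3.2 applies with $q=q_0$. It gives $E[\beta^2-\|Bx\|^2]\le68q_0$, where $\beta=\|B\|\ge1/4$. Thus $E[\beta-\|Bx\|]\le272q_0$.

We also have $E\|v-Bx\|\le q_0$ and $|\beta-\beta_*|\le q_0$. Therefore $E\big|\|v\|-\beta_*\big|\le274q_0$. By Markov's inequality, the first claim fails with probability less than $0.09$.

By Lemma 3.1 and Markov's inequality, $\|v\|_H\le2\gamma\|x\|_{H^{-1}}\le2\sqrt\gamma$ except with probability $q_0^2$. When both events hold, $\|v\|\ge3/10$ and $e(v)\le\|v\|_H^2/\|v\|^2\le45\gamma$. □

**Proof of Theorem 3.4.** The pair $(\mu_0,\gamma_0)=(2,1)$ satisfies the hypotheses of Lemma 3.3. Suppose that $(\mu_j,\gamma_j)$ does. The median of $p$ runs misses $\gamma_j/(\mu_j-\lambda_1)$ by more than $1/30$ with probability at most $(2\sqrt{0.1\cdot0.9})^p=0.6^p$. If it does not miss, then

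$$\Big|\frac{\gamma_j}{\hat\beta_j}-(\mu_j-\lambda_1)\Big|\le\gamma_j\,\frac{1/30}{(1/3)(3/10)}=\frac{\gamma_j}3.$$

Thus $\mu_{j+1}-\lambda_1\in[2\gamma_j/3,4\gamma_j/3]\subset[\gamma_{j+1},3\gamma_{j+1}]$ and $\mu_{j+1}\le3$, so the hypotheses hold at the next scale.

The total failure probability, including the last run, is at most $\sum_{l\ge1}0.6^{2l+5}+0.1<1/5$. On success, $e(w)\le45\gamma_J\le\gamma$. By (6) and $\gamma_J\ge\gamma/90$, the number of rounds is

$$O\Big(R(\gamma_J)\log d\sum_{l\ge0}(2l+5)2^{-l/2}\Big)=O(R(\gamma)\log d).\qquad\square$$

#### A.1.3 VR Imaginary Power

**Proof of Lemma 3.5.** Write $e=e(w)\le\Delta/100$. For a unit vector $z\perp w$, Ky Fan's inequality gives $z^TCz+\rho\le\lambda_1+\lambda_2$. Hence $z^TKz\ge\Delta-2e$, and $(\Delta/2)I\preceq K\preceq I$. In particular, $\|x\|_{K^{-1}}\le(2/\Delta)\|x\|_K$.

Since $\rho>\lambda_2$, we have $u_1^Tw\ne0$. So $u_1$ is proportional to $w+h^*$ for some $h^*\perp w$. The two blocks of the eigenvalue equation read

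$$r^Th^*=e,\qquad r=(K+eI)h^*.$$

It follows that $\|h^*\|_K^2\le e$ and $\|r\|_{K^{-1}}\le2\sqrt e$. Put $z_j=h_j-h^*$. Since $\lambda_1I-C$ annihilates $w+h^*$ and $\|w+h_j\|\ge1$,

$$e(w+h_j)\le z_j^T(K+eI)z_j\le2\|z_j\|_K^2. \tag{15}$$

The vector passed to $S_j$ is $f_j=-Kz_j+p_j+\xi_j$, where

$$p_j=(e-c_j)h^*-c_jz_j,\qquad\xi_j=P(\hat C_m-C)h_j.$$

Because $e\in[0,\Delta/100]$, we have $|e-c_j|\le|r^Tz_j|\le2\sqrt e\,\|z_j\|_K$. Therefore

$$\|p_j\|_{K^{-1}}\le\Big(\frac{4e}\Delta+\frac{2c_j}\Delta\Big)\|z_j\|_K\le0.06\|z_j\|_K.$$

Let $a_j=(E\|z_j\|_K^2)^{1/2}$ and $\nu_j=(E\|\xi_j\|_{K^{-1}}^2)^{1/2}$, and note that $a_0=\|h^*\|_K$. By (4),

$$\nu_j\le\frac{2\sigma}{\Delta\sqrt m}\,(E\|h_j\|_K^2)^{1/2}\le2^{-\ell-1}(a_j+a_0).$$

The update is $z_{j+1}=K^{-1}(p_j+\xi_j)+(S_j-K^{-1})f_j$, with $S_j$ independent of $f_j$. Lemma 3.1 and Minkowski's inequality give

$$a_{j+1}\le q_0a_j+(1+q_0)(0.06a_j+\nu_j)\le\tfrac12a_j+2^{-\ell}a_0.$$

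Thus $a_\ell\le3\cdot2^{-\ell}a_0$. By (15) and $\ell\ge5$, we get $E[e(w+h_\ell)]\le18\cdot4^{-\ell}e\le2^{-\ell}e$. The acceptance rule then gives both error claims.

For the cost, the exact products take $O(n/b)$ rounds and the solver calls take $O(\ell R(\Delta))$. The sampled residuals take at most $\ell+\ell\min\{m,n\}/b$ rounds. If $n\Delta^2<\sigma^2$, then $\ell=5$. Otherwise $\ell m\le\ell+16\cdot8^\ell\sigma^2/\Delta^2=O(\ell+n)$. In both cases they take $O(\ell+n/b)$ rounds. □

**Proof of Theorem 3.6.** By Theorem 3.4, step 1 yields $e(w)\le\Delta/100$ with probability at least $1-\delta/2$. It takes $O((R(\Delta)\log d+n/b)\log(1/\delta))$ rounds.

Condition on this event. After $s=\lceil\ell^{-1}\log_2\frac1{\epsilon\delta}\rceil$ epochs, Lemma 3.5 gives $E[e(w)]\le\epsilon\delta\Delta/100$. By Markov's inequality, $e(w)\le\epsilon\Delta$ except with probability $\delta/100$.

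The definition of $\ell$ gives $s\ell=O(\log\frac1{\epsilon\delta})$ and $s=O(1+\Lambda^{-1}\log\frac1{\epsilon\delta})$. The epochs take $O(s\ell R(\Delta)+sn/b)$ rounds. Adding the two costs proves the bound. □

#### A.1.4 Lower Bound

**Proof of Lemma 3.7.** Fix $t$ and omit it from the notation. Enlarge the transcript so that a query $(i,v)$ reveals first $X_i^Tv$ and then $X_i(X_i^Tv)$. Let $Y_i=X_i^TV_i$ and $m_i=\dim V_i$. The transcript determines $X_iP_{Y_i}$, and $P_{V_i}X_iP_{Y_i}^\perp=0$.

Write $E_\omega$ for expectation under spike strength $\omega$, and first take strength zero. Each revealed quantity is a linear function of the Gaussian data, with coefficients determined by the earlier transcript. Successive Gaussian conditioning shows that, given the transcript,

$$X_i=X_iP_{Y_i}+P_{V_i}^\perp G_iP_{Y_i}^\perp \tag{16}$$

in distribution, where the $G_i$ are independent standard Gaussian matrices. Applying (16) at each earlier query also shows that $\dim Y_i=m_i$ almost surely. Given $u$, the density of the data at strength $\omega$ relative to strength zero is

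$$(1+\omega)^{-Nk/2}\exp\Big(\frac\omega{2(1+\omega)}\sum_i\|X_i^Tu\|^2\Big). \tag{17}$$

*Proof of (8).* Put $Z_i=\|P_{V_i}u\|^2$ and $Q=\sum_i\|P_{Y_i}X_i^Tu\|^2$. Under (16), the unrevealed part of $\|X_i^Tu\|^2$ is $1-Z_i$ times a chi-squared variable with $k-m_i$ degrees of freedom. Integrating it out of (17), the log likelihood ratio $\mathcal L(\omega)$ of the pair ($u$, transcript) satisfies

$$2\mathcal L(\omega)=\frac{\omega Q}{1+\omega}-\sum_im_i\log(1+\omega)-\sum_i(k-m_i)\log(1+\omega Z_i). \tag{18}$$

Choose $\zeta>1$ with $\zeta^2(1+\alpha)^2<\kappa$. Put $\tilde\omega=\zeta\omega$ and $\Gamma=\sum_i(k-m_i)Z_i/(1+\omega Z_i)$.

Since $E_\omega\exp(\mathcal L(\tilde\omega)-\mathcal L(\omega))=1$, we have $\mathcal L(\tilde\omega)-\mathcal L(\omega)\le\log d$ except with probability $1/d$. Substitute (18), and use $\sum_im_i\le\sqrt d$ together with

$$\log\frac{1+\tilde\omega Z_i}{1+\omega Z_i}\le\frac{(\tilde\omega-\omega)Z_i}{1+\omega Z_i}.$$

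This gives $Q/(1+\omega)\le(1+\tilde\omega)\Gamma+O(\sqrt d)$. Returning to (18) and using $\log(1+s)\ge s/(1+s)$,

$$2\mathcal L(\omega)\le\omega(1+\tilde\omega)\Gamma-\omega\Gamma+O(\sqrt d)\le\zeta\omega^2k\sum_iZ_i+O(\sqrt d). \tag{19}$$

At strength zero, $u$ is independent of $U$. Write a standard Gaussian vector as $g=\|g\|u$ and apply Jensen's inequality to $\|g\|^2$. We obtain

$$E_\omega\exp\Big(\frac{d\|P_Uu\|^2}{2\zeta}-\mathcal L(\omega)\Big)=E_0\exp\frac{d\|P_Uu\|^2}{2\zeta}\le E_0\exp\frac{\|P_Ug\|^2}{2\zeta}\le(1-1/\zeta)^{-\sqrt d/2}.$$

So, except with probability $1/d$, we have $d\|P_Uu\|^2\le2\zeta\mathcal L(\omega)+O(\sqrt d)$. Combining this with (19) and $\omega^2k/d\to(1+\alpha)^2/N$ proves (8) at time $t$. A union bound covers all $t\le\sqrt d$.

*Proof of (9).* We adapt the block decomposition of Paul (2007) to the subspace that has been explored. Condition on $u$ and the transcript. Let $\mathcal V$ be the span of $u$, $U$, all $V_i$ and the ranges of all $X_iP_{Y_i}$. Its dimension is $O(\sqrt d)$.

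Let $F_i\in\mathbb R^{d\times(k-m_i)}$ be $X_i$ times an orthonormal basis of $Y_i^\perp$, so that $X_iX_i^T=X_iP_{Y_i}X_i^T+F_iF_i^T$. By (16) and (17), all columns of the $F_i$ are independent centered Gaussian vectors. Those of $F_i$ have covariance

$$P_{V_i}^\perp+c_i(P_{V_i}^\perp u)(P_{V_i}^\perp u)^T\qquad\text{for some }c_i\ge0.$$

Let $F=[F_1\cdots F_N]$. Since $\mathcal V$ contains $u$ and every $V_i$, the matrix $G=P_{\mathcal V}^\perp F$, written in coordinates on $\mathcal V^\perp$, is standard Gaussian and independent of $P_{\mathcal V}F$.

Put $M=Nk$, $\lambda_*=(1+\omega)(1+\varphi/\omega)$ and $f_\lambda(s)=s/(\lambda-s)^2$. By Lemma A.3(c),

$$\varphi\int f_{\lambda_*}\,d\mathrm{MP}_\varphi=\frac1{(1+\alpha)^2-1}>\frac1{\kappa-1}.$$

Fix $\bar\lambda>\lambda_*$ for which $\varphi\int f_{\bar\lambda}\,d\mathrm{MP}_\varphi>1/(\kappa-1)$ still holds.

The compression of $3C$ to $u^\perp$ is an unspiked sample covariance matrix, and $GG^T/M$ is a further compression of codimension $O(\sqrt d)$. By interlacing and Lemma A.3, there is one event of probability $1-o(1)$ on which, uniformly in $t$,

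$$\|GG^T/M\|\le(1+\sqrt\varphi)^2+o(1)<3\lambda_1\le\bar\lambda$$

and the spectral distribution of $GG^T/M$ tends to $\mathrm{MP}_\varphi$.

Write $u_1=x+x'$ with $x\in\mathcal V$ and $x'\perp\mathcal V$, and let $z=F^Tx$. Projecting the eigenvalue equation onto $\mathcal V^\perp$ gives $(3\lambda_1I-GG^T/M)x'=Gz/M$. Hence

$$\|x'\|^2=\frac1Mz^Tf_{3\lambda_1}(G^TG/M)\,z\ge\frac1Mz^Tf_{\bar\lambda}(G^TG/M)\,z. \tag{20}$$

The vector $x$ depends on $G$, so we need bounds that hold on all of $\mathcal V$. The subspace $F^T\mathcal V$ has dimension $O(\sqrt d)$ and is independent of $G$, whose law is invariant under right rotations. By Lemma A.3(d), every $z$ in this subspace satisfies

$$z^Tf_{\bar\lambda}(G^TG/M)\,z\ge\Big(\varphi\int f_{\bar\lambda}\,d\mathrm{MP}_\varphi-o(1)\Big)\|z\|^2.$$

By Lemma A.3(a) and the covariance of $F_i$, every $x\in\mathcal V$ satisfies $\|F_i^Tx\|^2\ge(1-o(1))k\|P_{V_i}^\perp x\|^2$. With relative tolerance $d^{-1/8}$, these two concentration bounds fail with probability $\exp(-\Omega(d^{3/4}))$, so they hold for all $t$ together. For large $d$, (20) now gives

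$$(\kappa-1)\|x'\|^2\ge\frac1N\sum_i\|P_{V_i}^\perp x\|^2=\frac1N\sum_i\|P_{V_i}^\perp u_1\|^2-\|x'\|^2.$$

Since $U\subset\mathcal V$, we have $\|P_U^\perp u_1\|\ge\|x'\|$, and (9) follows. □

**Proof of Theorem 3.8.** We use two versions of (7).

- Instance I has $N=n$ and $\varphi=\frac1{16}\min\{1,\sigma^2/n\}$.
- Instance II has $N=1$ and $\varphi=\frac1{16}$, with its single matrix repeated $n$ times.

*Parameters.* Put $D=8\Delta/\sqrt\varphi$. If $\alpha\le1$ then $\alpha^2\le D$, and if $\alpha>1$ then $\alpha\le D$. Hence

$$\omega\le\max\{2\sqrt\varphi,16\Delta\}\le1,\qquad\kappa-1\le6\max\{\sqrt D,D^2\}.$$

In Instance I we have $D=32\Delta/\min\{1,\sigma/\sqrt n\}$, and in Instance II we have $D=32\Delta\le2$. With absolute constants, this gives

$$\text{I:}\quad\frac n{\kappa-1}=\Omega(W(\Delta)),\quad\log\kappa=O(\Lambda);\qquad\qquad\text{II:}\quad\log\kappa=O(\sqrt\Delta). \tag{21}$$

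*The instances satisfy (2) with probability $1-o(1)$.* By Lemma A.3(b), $3\lambda_1\to\lambda_*\le5/2$ and

$$3(\lambda_1-\lambda_2)\to(\omega-\sqrt\varphi)^2/\omega=4\Delta.$$

Instance II has variance zero. In Instance I, $d/k\to\psi=n\varphi\le\sigma^2/16$, and we apply Lemma A.3(a) in two cases.

- If $\psi\le1$, then $\|A_i-(I+\omega uu^T)/3\|\le2\sqrt\psi+o(1)$. Centering at the mean only lowers the second moment, so the variance is at most $4\psi+o(1)$.
- If $\psi>1$, then $\frac1n\sum_iA_i^2\preceq(\max_i\|A_i\|)\,C\preceq3\psi I$.

Both bounds are below $\sigma^2$.

*Reduction.* Suppose that an algorithm succeeds as in the theorem within $r-1$ rounds. Query its output $w$ in one further round, and pad every round to $b$ queries, so that $T=br$. If $T>\sqrt d$, the theorem holds for large $d$, because $b\le n$ and $\log(d/\epsilon)\le2d^{1/3}$. So assume $T\le\sqrt d$. The estimates below are uniform over deterministic algorithms, so we may fix the random seed.

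We will use the following observation: if $w^Tu\to0$ in probability, then $w^Tu_1\to0$ in probability. Indeed, by (17), the law of $u$ given the data is invariant under the reflection $u'=u-2(u_1^Tu)u_1$. Hence $w^Tu'\to0$ as well. The difference $w^Tu-w^Tu'$ equals $2(u_1^Tu)(w^Tu_1)$, and $|u_1^Tu|$ has a positive limit by Lemma A.3(b).

*Instance I.* Let $V^t$ be the span of the first $t$ query vectors. Put $z_t=\|P_{V^t}u\|^2$ and $s_t=\|P_{V^t}^\perp u_1\|^2$, with $z_t=0$ and $s_t=1$ for $t\le0$. The sequence $z_t$ is nondecreasing and $s_t$ is nonincreasing.

The most recent queries to different components occur at different times. Assign distinct nonpositive times to components that have not been queried. Lemma 3.7 with $U_t=V^{t+1}$ then gives

$$z_{t+1}\le\frac\kappa n\sum_{j=0}^{n-1}z_{t-j}+O(d^{-1/2}),\qquad s_{t+1}\ge\frac1{\kappa n}\sum_{j=0}^{n-1}s_{t-j}.$$

Let $a=4(\kappa-1)/n$. Then

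$$\frac\kappa n\sum_{j=1}^n\exp(-aj)\le\kappa\,\frac{1-\exp(-an)}{an}\le\frac\kappa{1+an/2}=\frac\kappa{2\kappa-1}<1.$$

Induction gives $z_t\le O(d^{-1/2})\exp(at)$. A second induction, using the arithmetic-geometric mean inequality, gives $s_t\ge\kappa^{-2-2t/n}$ for $t\ge-n$.

If $aT\le\frac14\log d$, then $(w^Tu)^2\le z_T\to0$, and the algorithm fails by the observation above. Also, $1-(u_1^Tw)^2\ge s_T$. Success therefore requires both

$$T\ge\frac{n\log d}{16(\kappa-1)}\qquad\text{and}\qquad T+n\ge\frac{n\log(1/\epsilon)}{2\log\kappa}.$$

For large $d$, the first inequality implies $T\ge n$. Using (21) and $\log\kappa\le\kappa-1$,

$$br=\Omega\Big(W(\Delta)\log\frac d\epsilon+\frac{n\log(1/\epsilon)}\Lambda\Big). \tag{22}$$

*Instance II.* Now let $z_j$ and $s_j$ refer to the span of all queries in the first $j$ rounds. The queries of round $j+1$ are determined at the end of round $j$. Lemma 3.7 with $N=1$ gives

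$$z_{j+1}\le\kappa z_j+O(d^{-1/2}),\qquad s_{j+1}\ge s_j/\kappa.$$

As before, success requires $r\log\kappa\ge\frac14\log d$ and $r\log\kappa\ge\log(1/\epsilon)$. By (21), $r=\Omega(\Delta^{-1/2}\log(d/\epsilon))$.

Combining this with (22), and noting that $r-1\ge r/2$ for large $d$, proves the theorem. □

### A.2 Technical Lemmas

The first lemma is a form of the standard analysis of momentum under multiplicative noise (compare Vaswani et al., 2019).

**Lemma A.1.** *Let $H,M$ be positive definite with $aM\preceq H\preceq LM$, and let $x^*=H^{-1}f$. Write $E_t$ for expectation given the past. Suppose that in (5), $E_t[g_t]=\bar g_t:=M^{-1}(Hy_t-f)$. Then $\Phi_t=\frac12\|x_t-x^*\|_H^2+\frac a2\|z_t-x^*\|_M^2$ satisfies $\Phi_0\le\|x^*\|_H^2$ and*

$$E_t\Phi_{t+1}\le(1-\theta)\Phi_t+\frac1{4L}\big(E_t\|g_t-\bar g_t\|_M^2-\|\bar g_t\|_M^2\big).$$

*Proof.* The bound on $\Phi_0$ follows from $aM\preceq H$. Use the $M$-inner product throughout. The function $\phi(x)=\frac12\|x-x^*\|_H^2$ is $a$-strongly convex and $L$-smooth, and its gradient at $y_t$ is $\bar g_t$. Smoothness gives

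$$E_t\phi(x_{t+1})\le\phi(y_t)-\frac{\|\bar g_t\|_M^2}{2L}+\frac{E_t\|g_t\|_M^2}{8L}.$$

Next we use convexity of the squared norm, $\theta(z_t-y_t)=y_t-x_t$ and $\theta^2/(2a)=1/(8L)$:

$$\begin{aligned}\frac a2E_t\|z_{t+1}-x^*\|_M^2\le{}&(1-\theta)\frac a2\|z_t-x^*\|_M^2+\theta\Big(\frac a2\|y_t-x^*\|_M^2-\langle\bar g_t,y_t-x^*\rangle\Big)\\&-(1-\theta)\langle\bar g_t,y_t-x_t\rangle+\frac{E_t\|g_t\|_M^2}{8L}.\end{aligned}$$

By strong convexity, the expression in large parentheses is at most $-\phi(y_t)$. By convexity, $\langle\bar g_t,y_t-x_t\rangle\ge\phi(y_t)-\phi(x_t)$. Add the two displays and use $E_t\|g_t\|_M^2=\|\bar g_t\|_M^2+E_t\|g_t-\bar g_t\|_M^2$. □

**Lemma A.2.** *For every $a\in\mathbb C$,*

$$\int_0^\infty\frac{\log|1+a^2\eta^2|}{\eta^2}\,d\eta=\pi|\operatorname{Re}a|.$$

*Proof.* We may assume $\operatorname{Re}a\ge0$. For real $a>0$, integration by parts gives $\pi a$. On $\operatorname{Re}a>0$, the integral of $\eta^{-2}\log(1+a^2\eta^2)$, with the principal logarithm, is analytic in $a$. It therefore equals $\pi a$, and we take real parts.

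The case $a=0$ is trivial. For other imaginary $a$, scaling reduces to $a=\mathrm i$. The integrand then has the antiderivative $-\eta^{-1}\log|1-\eta^2|+\log\frac{|1-\eta|}{1+\eta}$. This function is continuous at $1$ and tends to zero at both $0$ and $\infty$. □

**Lemma A.3** (known results).

(a) *(Davidson and Szarek, 2001.) For $p\ge p'$, the singular values of a $p\times p'$ standard Gaussian matrix all lie within $\sqrt{p'}+s$ of $\sqrt p$, except with probability $2\exp(-s^2/2)$.*

(b) *(Baik and Silverstein, 2006; Paul, 2007.) Consider the sample covariance of $M$ independent $N(0,I+\omega uu^T)$ vectors, where $\|u\|=1$, $d/M\to\varphi\in(0,1)$ and $\omega>\sqrt\varphi$. In probability, its two largest eigenvalues tend to $(1+\omega)(1+\varphi/\omega)$ and $(1+\sqrt\varphi)^2$. The squared inner product of its leading unit eigenvector with $u$ tends to $(1-\varphi/\omega^2)/(1+\varphi/\omega)$.*

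(c) *(Marchenko and Pastur, 1967.) Without the spike, the spectral distribution tends to the Marchenko–Pastur law $\mathrm{MP}_\varphi$. For $\omega>\sqrt\varphi$ and $\lambda=(1+\omega)(1+\varphi/\omega)$, its Stieltjes transform gives $\int\frac s{\lambda-s}\,d\mathrm{MP}_\varphi(s)=\frac1\omega$. Differentiating in $\omega$ gives*

$$\int\frac s{(\lambda-s)^2}\,d\mathrm{MP}_\varphi(s)=\frac1{\omega^2-\varphi}.$$

(d) *(Concentration on the sphere with a $1/4$-net; Vershynin, 2018.) Let $\Xi$ be a symmetric $p\times p$ matrix, and take a uniformly random subspace of dimension $p'$. Every unit vector $z$ in the subspace satisfies $|z^T\Xi z-\operatorname{tr}\Xi/p|\le s\|\Xi\|$, except with probability $2\cdot9^{p'}\exp(-cps^2)$, where $c>0$ is absolute.*
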